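# Tuning Kernelized Multiplicative Weights Goes Only Halfway: Near-Tight Regret Bounds for Prescheduled Dilated Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

With bounded payoffs, kernelized multiplicative weights has regret $\tilde O(\sqrt{\|Q\|_1T})$ on a sequence-form polytope $Q$. We ask how far this can be improved by tuning the method to a given game. Let $\rho_T$ be the minimax regret against the game's own reward vectors and their negatives. For $T\ge\|Q\|_1$, we show that suitable weights in the kernel recursion achieve the geometric mean of $\rho_T$ and the kernelized bound, up to a logarithmic factor.

Our main result is a matching lower bound. We construct a game in which $\rho_T=O(\sqrt T)$ and plain counterfactual regret minimization (CFR) has regret $O(\sqrt T\log\|Q\|_1)$. For $T\ge\|Q\|_1$, an adversary in this game forces regret $\Omega(\|Q\|_1^{1/4}\sqrt T)$ on follow-the-regularized-leader with any schedule of dilated regularizers fixed before play. This holds even with full knowledge of the game, optimism, and an adaptive global step size.

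We also give a self-play separation. On a zero-sum game with $d$ sequences per player, Kernelized Optimistic Multiplicative Weights (KOMWU) needs $\Omega(d/\log d)$ iterations to reach constant accuracy, for all constant step sizes. CFR needs $O(\log^2 d)$.

## 1. Introduction

Farina, Lee, Luo and Kroer (2022) showed that multiplicative weights update (MWU) over the set $\mathcal V$ of pure strategies of an extensive-form game (EFG) can be run in linear time per iteration. The resulting regret is $O(\sqrt{T\log|\mathcal V|})=\tilde O(\sqrt{\|Q\|_1T})$, which halves the exponent of $\|Q\|_1$ in the earlier bounds they compare with. Their algorithm was later identified with mirror descent under the unit-weight dilated entropy (Bai et al., 2022). For large $T$, its regret is optimal on every decision tree if the adversary may choose arbitrary transitions and bounded payoffs (Soleymani et al., 2026).

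An opponent in a fixed game has less freedom, because the payoffs and chance probabilities are given. One could hope to exploit this by changing the prior over pure strategies, the weights of the decision points, or the local regularizers. In this paper we determine how much such tuning can achieve. Our benchmark $\rho_T$ is the minimax regret against the reward vectors of the game and their negatives.

Changing the prior does not improve the worst-case ratio to $\rho_T$, and neither does any regularizer chosen from the tree alone (Theorem 3.1). Game-dependent weights halve the exponent of the ratio (Theorem 4.2). No schedule of dilated regularizers fixed before play goes further (Theorem 5.1). Table 1 summarizes these results.

| Class of algorithms | Best worst-case ratio to $\rho_T$ |
|---|---|
| MWU on $\mathcal V$, any game-dependent prior and constant step | $\tilde\Theta(\lVert Q\rVert_1^{1/2})$ |
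| FTRL, any regularizer chosen from the tree, game-dependent constant step | $\tilde\Theta(\lVert Q\rVert_1^{1/2})$ |
| FTRL, game-dependent prescheduled dilated regularizers, adaptive global step | $\tilde\Theta(\lVert Q\rVert_1^{1/4})$ |

*Table 1. Adversarial regret for $T\ge\|Q\|_1$. FTRL is follow-the-regularized-leader. Tildes hide logarithms of the tree size. On all of our hard instances, CFR is within a logarithmic factor of $\rho_T$.*

Theorem 5.1 applies, at constant step sizes, to every method in the comparison table of Farina et al. (2022) except CFR with regret matching or regret matching$^+$. On our game those methods need polynomially many rounds to guarantee a small constant average regret, while CFR needs polylogarithmically many. For KOMWU itself, we prove such a gap in self-play too (Theorem 3.2).

**Related work.** Dilated regularizers are due to Hoda et al. (2010), and their weights were improved by Kroer et al. (2020) and Farina et al. (2021). Fan et al. (2024) and Soleymani et al. (2026) prove near-optimality and optimality of unit weights. Fan et al. (2025) show that MWU is within $O(\sqrt{\log d})$ of optimal on every subset of $\{0,1\}^d$. These results concern the full set of bounded rewards. For a general symmetric reward set, some regularizer is always near-optimal (Srebro et al., 2011), and one can be computed in exponential time (Gatmiry et al., 2024). We show that it cannot always be dilated.

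Per-coordinate step sizes are known to beat a global step size (Streeter & McMahan, 2010; Duchi et al., 2011). Section 3.1 follows the two-scale idea of Streeter and McMahan, with the standard split into small and large steps, as used for MWU by Fan et al. (2025). The ladder in Section 3.2 is in the spirit of lower bounds for fictitious play (Conitzer, 2009). In such two-scale examples, a well-tuned diagonal regularizer removes the gap, and Levy and Duchi (2019) give general conditions under which diagonal tuning is minimax optimal. To our knowledge, Theorem 5.1 is the first polynomial separation from CFR that survives all tuning of a dilated regularizer.

## 2. Preliminaries

In this section we fix notation, the benchmark, and the algorithms being compared.

### 2.1. Sequence-Form Strategies

A player with perfect recall has a tree of decision points $j$. Taking action $a$ at $j$ gives the sequence $ja$, which is followed by a set $\mathcal C_{ja}$ of decision points. The parent sequence of $j$ is $\mathrm{par}(j)$. We write $d$ for the number of sequences, $Q\subseteq\mathbb R^d$ for the sequence-form polytope, and $\mathcal V$ for its vertices. A pure strategy reaches at most $\|Q\|_1:=\max_{x\in Q}\|x\|_1$ decision points.

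Let $Q_j$ be the strategy polytope of the subtree at $j$. Define the *widths*
$$w_j(r):=\max_{x,x'\in Q_j}\langle r,x-x'\rangle,\qquad w(r):=\max_{x,x'\in Q}\langle r,x-x'\rangle .$$
These are seminorms, and they do not increase down the tree. Call a set $J$ of decision points *parallel* if one pure strategy reaches all of them and none is an ancestor of another. The strategies in their subtrees can be changed independently, so
$$\sum_{j\in J}w_j(r)\le w(r)\qquad\text{for parallel }J. \tag{1}$$

### 2.2. Regret in a Given Game

Let $\mathcal R$ be the set of reward vectors induced by the other players' mixed strategies, and let $W:=\max_{r\in\mathcal R}w(r)$. In round $t$ the learner plays $x^{(t)}\in Q$ and observes $r^{(t)}$. Write
$$\theta^{(t)}:=\sum_{\tau\le t}r^{(\tau)},\qquad R^T:=\max_{x\in Q}\sum_{t\le T}\langle r^{(t)},x-x^{(t)}\rangle .$$

We define $\rho_T$ as the smallest regret that an algorithm can guarantee against rewards in $\mathcal R\cup-\mathcal R$. Without negation, the benchmark would be zero whenever the player has a dominant strategy. All our lower bounds for algorithms use only rewards in $\mathcal R$.

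Against independent uniform signs $\sigma_t$, every learner earns zero in expectation. Hence, for $T'\le T$ and $r^{(1)},\dots,r^{(T')}\in\mathcal R$,
$$\rho_T\ge\tfrac12\,\mathbb E\,w\Big(\sum_{t\le T'}\sigma_tr^{(t)}\Big). \tag{2}$$
Here additional rounds can only increase the expectation, by Jensen's inequality. A sum $S$ of $\ell$ uniform signs has $\mathbb E|S|\ge\sqrt{\ell/2}$ (Szarek, 1976). Repeating one reward vector in (2) therefore gives
$$W\sqrt T\le4\rho_T. \tag{3}$$

Kernelized MWU has regret $O(W\sqrt{T\|Q\|_1\log d})$. By (3), this gives the upper bounds in the first two rows of Table 1.

### 2.3. Dilated Regularizers and CFR

A *dilated regularizer* is a function
$$\varphi(x)=\sum_jx[\mathrm{par}(j)]\;\varphi_j\!\left(\frac{(x[ja])_a}{x[\mathrm{par}(j)]}\right),$$
where each $\varphi_j$ is continuous and strictly convex on the simplex. Terms with $x[\mathrm{par}(j)]=0$ vanish. The $\varphi_j$ may differ arbitrarily, so they absorb all weights and local priors.

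**Definition 2.1.** *Prescheduled dilated FTRL* plays
$$x^{(t)}=\arg\max_{x\in Q}\ \eta^{(t)}\langle\theta^{(t-1)}+m^{(t)},x\rangle-\varphi^{(t)}(x).$$
The dilated regularizers $\varphi^{(1)},\dots,\varphi^{(T)}$ are fixed before play and may depend on the game and on $T$. The step $\eta^{(t)}>0$ and the prediction $m^{(t)}\in\mathrm{conv}(\mathcal R\cup-\mathcal R)$ may be any deterministic functions of the game and the history.

With a constant step, this class contains KOMWU and optimistic mirror descent under any weighted dilated entropy. We also use the following standard bound.

**Property 2.2** (Zinkevich et al., 2007; Tammelin et al., 2015; Farina et al., 2019). *Suppose every decision point has two actions, and let $\delta_j^{(t)}$ be the difference of the two counterfactual rewards at $j$. CFR with regret matching or regret matching$^+$ satisfies*
$$R^T\le\max_{v\in\mathcal V}\sum_{j\text{ reached by }v}\Big(\sum_{t\le T}(\delta_j^{(t)})^2\Big)^{1/2}.$$

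In a two-player zero-sum game, the duality gap of the average strategies equals the sum of the two regrets divided by $T$.

## 3. The Gap Left by KOMWU

In this section we show that the kernelized bounds can be essentially attained on games that are easy for CFR.

### 3.1. Adversarial Play

For $n\ge2$ and $i\le n$, define the game $M_{n,i}$ as follows. Chance publicly selects table $j\le n$ with probability $\gamma_j=\frac1{2n}+\frac12\mathbb 1_{j=i}$. The players then play matching pennies with payoffs $\pm1$.

We identify $Q$ with $[-1,1]^n$, so that $\mathcal R=\prod_j[-\gamma_j,\gamma_j]$. Here $\|Q\|_1=n+1$. By Property 2.2, CFR has regret at most $2\sqrt T$, and so $\rho_T\le2\sqrt T$.

**Theorem 3.1.** *Let $T\ge8$. In each case below, and for every constant step $\eta$, some reward sequence in $M_{n,i}$ forces $R^T\ge\min\{T,\sqrt{nT}\}/64$.*

*(a) The learner runs MWU on $\mathcal V$ from any prior, which may depend on $i$.*

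*(b) The learner runs FTRL with any continuous strictly convex regularizer on $Q$, and $i$ is a suitable index depending only on that regularizer.*

*Both claims also hold with the optimistic prediction $m^{(t)}=r^{(t-1)}$.*

*Proof.* We prove the bound with constant $1/16$ when there are no predictions and $4$ divides $T$. For the general case, use $4\lfloor T/8\rfloor\ge T/4$ such rounds, precede each by a zero reward, and pad with zero rewards.

The learner plays $\nabla\Psi(\theta^{(t-1)})$ for a convex differentiable $\Psi$ with $\Psi(0)=0$ and gradients in $[-1,1]^n$. By convexity it earns at most $\Psi(\theta^{(t)})$ in the first $t$ rounds. Thus
$$R^t\ge\|\theta^{(t)}\|_1-\Psi(\theta^{(t)})\ge0 .$$

Call $\beta>0$ *slow* if $\Psi(\beta s)\le n\beta/2$ for some $s\in\{\pm1\}^n$. By convexity, every smaller scale is then slow with the same $s$. Moving $\theta$ to $\min\{\beta,T/2n\}\,s$ forces
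$$R^T\ge\min\{n\beta/2,\;T/4\}. \tag{4}$$
So we may assume that $n\beta<T/8$ for every slow $\beta$.

Suppose that, for some slow $\beta$ and some $\theta$,
$$\partial_i\Psi(\theta+2\beta e_i)-\partial_i\Psi(\theta-2\beta e_i)\ge1, \tag{5}$$
and that every point of this segment is reachable in $T/2$ rounds. Then some $\theta'$ on the segment satisfies $\partial_i\Psi(\theta'+e_i/2)-\partial_i\Psi(\theta')\ge1/\lceil8\beta\rceil$. The adversary moves to $\theta'$ and alternates the rewards $e_i/2$ and $-e_i/2$. This forces $R^T\ge T/(8\lceil8\beta\rceil)$. The larger of this and (4) is at least $\min\{T,\sqrt{nT}\}/16$. It remains to establish (5).

(a) Here $\Psi(\theta)=\eta^{-1}\ln\sum_v\pi(v)e^{\eta\langle\theta,v\rangle}$. For uniform $s$, Jensen's inequality gives $\mathbb E\,\Psi(s/\eta)\le(n/\eta)\ln\cosh1$. So $\beta=1/\eta$ is slow.

Also, $\partial_i\Psi(\tau e_i)=\tanh(\eta(\tau-\tau_0))$ for some $\tau_0\in[-\infty,\infty]$. If $|\tau_0|\le T/8$, then (5) holds at $\theta=\tau_0e_i$, and the segment is reachable because $|\tau_0|+2\beta\le T/4$. Otherwise, the adversary moves $\theta[i]$ a distance $T/8$ toward $\tau_0$. The learner earns at most zero, so $R^T\ge T/8$.

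(b) Small scales are slow because $\Psi$ is differentiable at $0$. Large scales are not, because $\|\theta\|_1-\Psi(\theta)$ is bounded. Let $\beta$ be the largest slow scale.

Starting from $0$, set the coordinates to $\pm2\beta$ one at a time, each time choosing the sign that minimizes $\Psi$. The final value exceeds $n\beta$. So at some step $i$, from the current point $\theta$, both signs increase $\Psi$ by more than $\beta$. Convexity gives (5). The segment lies in $[-2\beta,2\beta]^n$, which is reachable since $n\beta<T/8$. Changing $\eta$ only rescales this construction, so $i$ does not depend on $\eta$. ∎

### 3.2. Self-Play

For $n$ a power of two, define the zero-sum game $G_n$. Chance publicly selects a *ladder* with probability $1/2$, or one of $n$ *tables* with probability $1/2n$ each.

- At a table, each player privately picks a bit. Player 1 receives her bit minus her opponent's.
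- At the ladder, each player privately picks one of $64n$ labels through binary decisions. There is one label of each height $1,\dots,n$, and all other labels have height $0$. At heights $h,h'$, Player 1 receives $g(h-h')$, where $g$ is odd, $g(1)=1$, and $g(\ell)=1/2$ for $\ell\ge2$.

Both $d$ and $\|Q\|_1$ are $\Theta(n)$.

**Theorem 3.2.** *Let both players run KOMWU on $G_n$, with $m^{(1)}=0$, $m^{(t)}=r^{(t-1)}$, and arbitrary constant steps $\eta_1,\eta_2$. For every $T\le n/(4\ln(64n))$, the duality gap of the average strategies is at least $1/8$. Under CFR it is at most $(2\log_2n+13)/\sqrt T$ for every $T$.*

*Proof.* By Property 2.2, a CFR player has regret at most $\sqrt T/2$ on the tables and $(\log_2n+6)\sqrt T$ on the ladder. This gives the second claim.

KOMWU's distribution is a product over the tables and the ladder. The duality gap is the chance-weighted sum of their nonnegative gaps. If some $\eta_i\le2n/T$, then player $i$ picks bit $0$ with probability at least $1/(1+e)>1/4$ at every table in every round. The gap is then at least $1/8$.

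Otherwise, both steps exceed $8\ln(64n)$. Let $\varepsilon_t$ be the larger of the two players' probabilities of not being at height $t-1$ in round $t$. Then $\varepsilon_1=1/64$. We show by induction that $\varepsilon_t\le1/(64n)$ for $2\le t\le T$.

In round $t$, a label has probability proportional to $\exp(\eta_i\cdot\text{score}/2)$. Its score is its total expected ladder payoff so far, with the last round counted twice. Suppose the opponent had played exactly the heights $0,\dots,t-2$. Then:

- height $t-1$ would score $t/2+1$;
- greater heights would score $t/2$;
- smaller heights would score at most $(t-1)/2$.

The actual scores differ from these by at most $2(\varepsilon_{t-1}+\sum_{\tau<t}\varepsilon_\tau)\le1/16$. So height $t-1$ leads by more than $1/2$, and $\varepsilon_t\le64n\,e^{-\min_i\eta_i/4}\le1/(64n)$.

Each player is therefore below height $n$ with probability at least $63/64$ in every round. Height $n$ earns at least $63/128$ against either average strategy. The ladder thus contributes at least $63/128$ to the gap. ∎

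## 4. Reweighting the Kernel

In this section we show that game-dependent weights close half of the gap in Theorem 3.1, on a logarithmic scale. Let $F_j:=\max_{r\in\mathcal R}w_j(r)$ and $\kappa:=4\rho_T/\sqrt T$. The key fact is that a game with small $\rho_T$ cannot have many parallel decision points with large $F_j$.

**Lemma 4.1.** *If $J$ is parallel, $|J|\le T$, and $F_j\ge h>0$ for all $j\in J$, then $|J|\le\kappa^2/h^2$.*

*Proof.* For each $j\in J$, take $r_j\in\mathcal R$ attaining $F_j$ and use it in $\lfloor T/|J|\rfloor\ge T/(2|J|)$ rounds of (2). The signed sum is $Z=\sum_jS_jr_j$, where the $S_j$ are independent and centered. By Jensen's inequality,
$$\mathbb E\,w_j(Z)\ge F_j\,\mathbb E|S_j|\ge h\sqrt{T/(4|J|)} .$$
Summing over $J$ and applying (1) and (2) gives $h\sqrt{|J|T}/2\le2\rho_T$. ∎

**Theorem 4.2.** *For every EFG and every $T\ge\|Q\|_1$, there is a weighted dilated entropy with a behavioral prior such that FTRL with a constant step guarantees*
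$$R^T\le5\ln d\,\sqrt{\rho_T\cdot W\sqrt{\|Q\|_1T}}\;\le\;10\ln d\;\|Q\|_1^{1/4}\rho_T .$$
*Given the numbers $F_j$ and $W$, each iteration takes linear time.*

*Proof.* Write $N=\|Q\|_1$, and assume $W>0$. Let $\alpha_j$ be the smallest number of the form $W2^{-\ell}$ that is at least $\max\{F_j,W/N\}$. These weights do not increase down the tree, and they take at most $\log_2(2N)$ values.

Let $d_j$ and $d_{ja}$ count the terminal sequences in the subtrees at $j$ and $ja$. We use the balanced prior $\pi_j[a]=d_{ja}/d_j$, as in Farina et al. (2020), and set $\varphi_j=\alpha_j\,\mathrm{KL}(\cdot\,\|\,\pi_j)$.

Let $\Phi(\theta)=\max_{x\in Q}\langle\theta,x\rangle-\varphi(x)$. By backward induction, $\Phi(\theta)$ is $\theta[\varnothing]$ plus the sum, over the root decision points, of
$$\Phi_j(\theta)=\alpha_j\ln\sum_a\pi_j[a]\exp\Big(\Big(\theta[ja]+\sum_{j'\in\mathcal C_{ja}}\Phi_{j'}(\theta)\Big)\Big/\alpha_j\Big). \tag{6}$$
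With unit weights and no prior, this is the logarithm of the partial-kernel recursion of Farina et al. (2022). The iterate $x^{(t)}=\nabla\Phi(\eta\theta^{(t-1)})$ takes two passes over the tree.

*Range.* Fix $v\in\mathcal V$, and let $a_j$ be its action at $j$. Let $J_h$ be the set of decision points reached by $v$ that have $\alpha_j>h$. Then
$$\varphi(v)=\int_0^\infty\sum_{j\in J_h}\ln\frac{d_j}{d_{ja_j}}\,dh .$$
Let $\nu(h)$ count the members of $J_h$ with no descendant in $J_h$. They form a parallel set, and the paths leading to them cover $J_h$. Along each path the nonnegative summands telescope to at most $\ln d$. So the integrand is at most $\nu(h)\ln d$.

We always have $\nu(h)\le N\le T$. Put $h_0=2\kappa/\sqrt N$, which is at least $2W/N$ by (3). For $h\ge h_0$, every $j\in J_h$ has $F_j>h/2$, and Lemma 4.1 gives $\nu(h)\le4\kappa^2/h^2$. Therefore
$$\varphi(v)\le(Nh_0+4\kappa^2/h_0)\ln d=4\kappa\sqrt N\ln d. \tag{7}$$

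*Curvature.* Fix $r\in\mathcal R$ and $x=\nabla\Phi(\theta)$. Let $\mathrm{Var}_j$ be the variance of the counterfactual reward of the action that $x$ draws at $j$. Differentiating (6) twice gives
$$r^\top\nabla^2\Phi(\theta)\,r=\sum_jx[\mathrm{par}(j)]\,\mathrm{Var}_j/\alpha_j .$$
Consider the sum of the $\mathrm{Var}_{j'}$ in the subtree at $j$, weighted by reach probabilities from $j$. By the law of total variance, this is the variance of the reward of a pure strategy sampled in that subtree. It is thus at most $w_j(r)^2/4\le\alpha_jw_j(r)/4$.

Fix a weight value, and let $J$ be the set of topmost decision points with that weight. All points with that weight contribute at most $\frac14\sum_{j\in J}x[\mathrm{par}(j)]\,w_j(r)$. Since $x$ is a mixture of pure strategies, (1) bounds this by $W/4$. Hence
$$r^\top\nabla^2\Phi(\theta)\,r\le H:=W\log_2(2N)/4. \tag{8}$$

*Regret.* By (8),
$$\Phi(\eta\theta^{(t)})\le\Phi(\eta\theta^{(t-1)})+\eta\langle r^{(t)},x^{(t)}\rangle+\eta^2H/2 .$$
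Also $\Phi(0)=0$ and $\Phi(\eta\theta^{(T)})\ge\eta\langle\theta^{(T)},v\rangle-\varphi(v)$. Summing over $t$, using (7), and optimizing $\eta$ gives
$$R^T\le\big(8\ln d\,\log_2(2N)\cdot\rho_TW\sqrt{NT}\big)^{1/2}.$$
The first claim follows from $\log_2(2N)\le3\ln d$, and the second from (3). ∎

## 5. No Prescheduled Dilated Regularizer Does Better

In this section we prove our main result. In $M_{n,i}$, one decision point needs a small step and the others need a large step, and tuning can tell them apart. We now let the opponent decide which points play which role. Doing this naively would make the game hard for every algorithm. The incidence structure of a plane keeps it easy.

### 5.1. The Game

Let $q\ge2^{12}$ be a power of two. The affine plane $\mathbb F_q^2$ has $k=q+1$ directions. Each direction consists of $q$ parallel lines of $q$ points, and two lines of different directions meet in exactly one point. The zero-sum game $\Gamma_q$ proceeds as follows.

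1. Player 2 privately picks a point $p$, a sign $s$, and a mode, either *direct* or *diffuse*.
2. Chance announces a uniformly random direction. Player 1 picks a line $L$ in that direction.
3. If $p\notin L$, the payoff is $0$. Otherwise, Player 1 is shown a point $p'\in L$. In direct mode $p'=p$, and in diffuse mode $p'$ is uniform on $L\setminus\{p\}$.
4. Player 1 guesses the sign. She receives $1$ if she is right and $0$ otherwise.

All choices are made through binary decisions. For Player 1, we have $d=\Theta(q^3)$, $\|Q\|_1=\Theta(q^2)$ and $W=1$. We call her final decision points $(L,p')$ *flags*.

**Theorem 5.1.** *For Player 1 in $\Gamma_q$ and every $T\ge1$:*

*(a) $\rho_T\le2\sqrt T$.*

*(b) CFR with regret matching or regret matching$^+$ guarantees $R^T\le(\log_2q+3)\sqrt T$.*

*(c) Every prescheduled dilated FTRL algorithm has $R^T\ge2^{-15}\min\{T,\sqrt{qT}\}$ against some sequence of strategies of Player 2.*

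### 5.2. The Game Is Easy

*Proof of (a).* Fix a pure strategy, and let $c(p)$ be the fraction of its $k$ lines that contain $p$. Counting pairs of lines gives
$$\sum_pc(p)^2=\frac{kq+k(k-1)}{k^2}\le2. \tag{9}$$
For each point and mode, the payoffs against the two signs are nonnegative and sum to $c(p)$. So the vector of payoffs against Player 2's pure strategies has Euclidean norm at most $2$. Player 2's mixed strategies and their negatives have norm at most $1$. Euclidean FTRL on the convex set of payoff vectors thus has regret at most $2/\eta+\eta T/2$, which equals $2\sqrt T$ for the best $\eta$. ∎

*Proof of (b).* We apply Property 2.2. A pure strategy reaches $k\log_2q$ decision points while choosing its lines, and each has $|\delta_j^{(t)}|\le1/k$. These contribute at most $\sqrt T\log_2q$.

Let $y^{(t)}(p)$ be the probability that Player 2 picks $p$ in direct mode, and put $a(p)=(\sum_ty^{(t)}(p)^2)^{1/2}$. Then $\sum_pa(p)^2\le T$. At a flag $j=(L,p')$ we have $k|\delta_j^{(t)}|\le y^{(t)}(p')+1/(q-1)$. By the triangle inequality, Cauchy–Schwarz and (9), the $kq$ reached flags contribute at most
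$$\sum_pc(p)a(p)+\frac q{q-1}\sqrt T\le3\sqrt T.\qquad∎$$

### 5.3. The Lower Bound

Let $x[L]$ be the probability of picking $L$ given its direction, and let $z[L,p']\in[-1,1]$ be the mean guess at a flag. Player 1's payoff against point $p$ and sign $s$ is
$$\frac1k\sum_{L\ni p}x[L]\;\mathbb E_{p'}\,\frac{1+s\,z[L,p']}2, \tag{10}$$
where $p'$ is drawn according to the mode.

The *signal* of a vector $r$ at a flag $j$ is $k(r[j,+]-r[j,-])$. A direct round at $(p,s)$ sends signal $s$ to the flags $(L,p)$, which we call the *center* of $p$. A diffuse round sends signal $s/(q-1)$ to the flags $(L,p')$ with $p\in L$ and $p'\ne p$, which we call the *rim* of $p$. All other signals are zero.

Flags have no descendants. By backward induction, the guess of an algorithm in Definition 2.1 at a flag solves a one-dimensional regularized problem. Therefore
$$z^{(t)}[j]=f_{j,t}\big(\eta^{(t)}(\Delta_j^{(t-1)}+\mu_j^{(t)})\big). \tag{11}$$
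Here $f_{j,t}:\mathbb R\to[-1,1]$ is nondecreasing and fixed before play, $\Delta_j^{(t-1)}$ is the cumulative signal, and $\mu_j^{(t)}\in[-1,1]$ is the signal of the prediction. The proof uses nothing else about the algorithm. In particular, it also covers CFR with local MWU at prescheduled steps.

Fix a round $t$. Say that a flag–sign pair $(j,s)$ is *saturated* at scale $\xi>0$ if $s\,f_{j,t}(s\xi)\ge3/4$. The scales at which a pair is saturated form an upward-closed set, so these sets are totally ordered by inclusion. Call the $1/32$ fraction of pairs with the smallest sets *late*, breaking ties arbitrarily, and call the others *early*. This classification does not depend on the history. At every scale,
$$\text{either no late pair is saturated, or every early pair is.} \tag{12}$$

Say that $(p,s)$ is *good* in round $t$ if both of the following hold:

- for each sign $s'$, the pair $(j,s')$ is late for at most $1/8$ of the flags $j$ in the center of $p$;
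- the pair $(j,s)$ is late for at least $1/128$ of the flags $j$ in the rim of $p$.

**Lemma 5.2.** *Some $(p,s)$ is good in at least $T/8$ rounds.*

*Proof.* Fix $t$ and draw $p$ uniformly. The number of late pairs in the center of $p$ has mean $k/16$. By Markov's inequality, the first condition fails with probability at most $1/2$.

Choose a sign $s$ such that $(j,s)$ is late for at least $1/32$ of all flags $j$. Let $\lambda(L)$ be the fraction of such flags on the line $L$, and put $Y=\frac1k\sum_{L\ni p}\lambda(L)$. The lines through $p$ are uniform within their directions and pairwise independent. Hence $\mathbb EY\ge1/32$ and $\mathrm{Var}\,Y\le1/(4k)$. By Chebyshev's inequality, $Y<1/64$ has probability at most $1024/k\le1/4$. If $Y\ge1/64$, the late fraction of the rim is at least $Y-1/q\ge1/128$.

So in each round at least $1/8$ of all pairs $(p,s)$ are good. Averaging over the rounds finishes the proof. ∎

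*Proof of (c).* Fix $(p,s)$ from Lemma 5.2. Put $b=\lceil\sqrt{T/q}\rceil$ and $B=b+2$. Player 2 always uses the point $p$. Let $S$ be the sum of the signs of the direct rounds so far, and let $\bar z^{(t)}$ be the average of $z^{(t)}$ over the center of $p$. In round $t$, Player 2 uses the first applicable rule below.

1. *Neutral round.* If $(p,s)$ is not good, or $b(q-1)$ diffuse rounds have been played, mix the two signs equally. This sends no signal.
2. *Diffuse round.* If no late pair is saturated at scale $\eta^{(t)}(b+1)$, play diffuse mode with sign $s$.
3. *Direct round.* Otherwise, play direct mode with sign $\sigma_t=+1$ if $\bar z^{(t)}<S/(2B)$, and with sign $\sigma_t=-1$ if not.

The learner is deterministic, so these rules define a fixed sequence. Let $n_1$ and $n_2$ be the numbers of diffuse and direct rounds, and let $S_T$ be the final value of $S$.

We compare with the pure strategy that picks every line through $p$, guesses $s$ on the rim, and guesses the sign of $S_T$ in the center. We bound the learner's payoff by replacing each $x[L]$ in (10) with $1$.

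*Neutral rounds.* The comparator earns $1/2$, and the learner earns at most $1/2$.

*Diffuse rounds.* Every rim flag has $s(\Delta_j^{(t-1)}+\mu_j^{(t)})\le b+1$. By (11), $s\,z^{(t)}[j]<3/4$ whenever $(j,s)$ is late. The comparator earns $1$, so the learner loses at least $\frac1{128}\cdot\frac18=\frac1{1024}$ in each such round.

*Direct rounds.* By (12), every early pair is saturated at scale $\eta^{(t)}(b+1)$. If $S=B$, every center flag has $\Delta_j^{(t-1)}+\mu_j^{(t)}\ge b+1$. Then
$$\bar z^{(t)}\ge\tfrac78\cdot\tfrac34-\tfrac18>\tfrac12,$$
and so $\sigma_t=-1$. Symmetrically, $S=-B$ gives $\sigma_t=+1$. Hence $|S|\le B$ throughout.

The choice of $\sigma_t$ ensures $\sigma_t\bar z^{(t)}\le\sigma_tS/(2B)$, where $S$ is the value before the round. Since $2\sigma_tS=(S+\sigma_t)^2-S^2-1$, summing gives
$$\sum_{\text{direct }t}\sigma_t\bar z^{(t)}\le\frac{S_T^2-n_2}{4B}\le|S_T|-\frac{n_2}{4B}.$$
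The comparator earns $(n_2+|S_T|)/2$ in these rounds. So the learner loses at least $n_2/(8B)$.

Altogether,
$$R^T\ge\frac{n_1}{1024}+\frac{n_2}{8B}.$$
If $n_1=b(q-1)$, this is at least $2^{-11}\sqrt{qT}$. Otherwise no good round is neutral, so $n_1+n_2\ge T/8$ and $R^T\ge2^{-13}T/B$. The claim follows from $B\le4\max\{1,\sqrt{T/q}\}$. ∎

### 5.4. Consequences

The geometric mean in Theorem 4.2 is also tight for larger $\rho_T$. Let $\Gamma_{q,K}$ be the game in which Player 2 first publicly selects one of $K$ copies of $\Gamma_q$.

**Corollary 5.3.** *In $\Gamma_{q,K}$ with $T\ge Kq$, we have $\rho_T=\Theta(\sqrt{KT})$ and $\|Q\|_1=\Theta(Kq^2)$. Every prescheduled dilated FTRL algorithm has worst-case regret*
$$\Omega\big(\sqrt{KqT}\big)=\Omega\Big(\sqrt{\rho_T\cdot W\sqrt{\|Q\|_1T}}\Big).$$

*Proof.* Payoff vectors now have norm at most $2\sqrt K$, so $\rho_T\le2\sqrt{KT}$. Using $\lfloor T/K\rfloor$ rounds per copy in (2) gives the matching lower bound on $\rho_T$.

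For the regret, run the adversary of Section 5.3 on each copy in turn for $\lfloor T/K\rfloor$ rounds, giving any remaining rounds to the last copy. Each copy starts with zero cumulative signals, so the proof applies unchanged. The regrets add because $Q$ is a product over the copies. ∎

The lower bound also limits the usual guarantees for first-order methods. Take regularizers for the two players with ranges $D_1,D_2$, each $1$-strongly convex in some norm. Let $\Lambda$ be such that the payoff matrix $\mathbf A$ satisfies
$$(x-x')^\top\mathbf A(y-y')\le\Lambda\|x-x'\|\,\|y-y'\|$$
for all strategies. The standard duality-gap bounds for mirror prox and the excessive gap technique have order $\Lambda\sqrt{D_1D_2}/T$.

**Corollary 5.4.** *In $\Gamma_q$, if Player 1's regularizer is dilated, then $\Lambda\sqrt{D_1D_2}\ge2^{-17}\sqrt q$ for every choice of norms.*

*Proof.* Against the uniform strategy $y_0$, every strategy of Player 1 earns $1/(2q)$. Strong convexity gives $\|y-y_0\|\le\sqrt{8D_2}$. So every reward is $G$-Lipschitz on $Q$, with $G=\Lambda\sqrt{8D_2}$. FTRL with the best constant step then has regret at most $G\sqrt{2D_1T}=4\Lambda\sqrt{D_1D_2T}$. Compare this with Theorem 5.1(c) at $T=q$. ∎

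These guarantees are therefore vacuous for the first $\Omega(\|Q\|_1^{1/4})$ iterations. In contrast, Theorem 5.1(b) and Property 2.2 bound the duality gap of CFR self-play by $(3\log_2q+5)/\sqrt T$.

## 6. Conclusions

For $T\ge\|Q\|_1$, tuning the kernel recursion to a game reaches the geometric mean of the kernelized bound and $\rho_T$, up to a logarithmic factor. In the worst case, no prescheduled dilated regularizer does better. On $\Gamma_q$, adapting the scale at each decision point during play, as regret matching does, is polynomially better than the best schedule chosen in advance.

The results have three limits. First, Theorem 5.1 concerns adversarial regret, and Corollary 5.4 concerns guarantees rather than trajectories. Our lower bound on actual self-play is for unweighted KOMWU only. Second, Theorem 5.1 covers mirror descent only when it coincides with FTRL. Third, the numbers $F_j$ in Theorem 4.2 are easy to compute when the opponents' pure strategies can be listed, but we do not claim that they are easy to compute in general.
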